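# Sharp Bounds on the Consistency Radius in Self-triggered Min-max DMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-triggered min-max distributed model predictive control (DMPC) scheme of Wei, Zhang and Shi, successive broadcast predictions may differ by at most a radius $\Delta$. This paper studies how small $\Delta$ can be. When broadcasts start at the measured state but need not be model trajectories, a scalar recursion decides exactly whether a radius is achievable for all closed loops with given increasing tube radii. For each closed loop, the smallest radius is then at most $2\sqrt2$ times the lower bound obtained by comparing two scenarios. This dimension-free constant is optimal, and it is also the best constant in Matoušek's tree extension theorem for Hilbert targets. Next, closed loops with Lipschitz constant $\nu>1$ and one-step disturbance effect $\delta$, which stay in a ball of radius $\rho$ from step $N$ on, are considered. The known order $\max\{\rho,\delta\nu^N\}$ is shown to be worst-case optimal if model trajectories are broadcast. General broadcasts divide this order by the number of broadcasts per horizon, and by no more. Finally, a linear example shows that the published radius does not guarantee recursive feasibility when the feedback is unrestricted.

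## I. Introduction

Agents in non-iterative DMPC cooperate by exchanging predicted states. These predictions are out of date when they are used, particularly under asynchronous updates and delays. A common remedy is to limit how much an agent may revise them. Dunbar and Murray [2] impose a compatibility constraint for this purpose, and Farina and Scattolini [3] keep each agent near a reference announced in advance.

Wei, Zhang and Shi [1] introduce such a constraint for uncertain, self-triggered agents. Its radius $\Delta$ matters because the offset in their stability estimate contains terms of order $N\Delta$ and $N\Delta^2$, where $N$ is the horizon. For a fixed Lipschitz constant $\nu>1$ and a fixed largest triggering interval $\bar H$, their feasibility condition [1, Lemma 2] requires a radius of order

$$\max\{\rho,\ \delta\nu^N\}.\tag{1}$$

Here $\rho$ is the Euclidean radius of the terminal set and $\delta$ bounds the one-step effect of the uncertainty. The later scheme of Chen and Li [4] also bounds revisions by an exponential estimate. These are upper bounds for particular predictions, and they leave open what any other broadcast could achieve.

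This question turns out to be a Lipschitz extension problem on the scenario tree. Matoušek [5] proved that a Lipschitz map from a subset of a tree into a Banach space extends to the tree, at the loss of an absolute constant factor. Basso [6] gives explicit, large constants for more general domains. To our knowledge, the best constant for trees and Hilbert targets was not known. Our update moves straight toward an imprecise estimate, an idea familiar from pursuit problems [7], [8].

Three contributions are made.

- An exact test for the radius is given in terms of tube radii. A saturated update achieves every radius that passes. For increasing radii, a controllable linear agent rules out every radius that fails (Theorem 1).
- The smallest radius of an arbitrary closed loop is located within the optimal dimension-free factor $2\sqrt2$. This also determines Matoušek's constant for Hilbert targets (Theorem 2 and Corollary 1).
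- For Lipschitz closed loops, (1) is shown to be optimal for model trajectories, and the worst-case radius for general broadcasts is found with its leading constant (Theorem 3). Some restriction on the feedback is shown to be necessary (Theorem 4).

Section II formulates the problem, and Section III presents the test and the update. The proofs are in Section IV. Section V evaluates the bounds, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$th coordinate vector. The shift $S$ maps $e_j$ to $e_{j+1}$ and the last coordinate vector to zero. For $\Delta>0$, $\operatorname{sat}_\Delta$ is the projection onto the ball of radius $\Delta$ about the origin.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

The agents are dynamically decoupled, so it suffices to consider one of them:

$$x(t+1)=f(x(t),u(t),d(t)),\qquad x\in\mathbb X\subseteq\mathbb R^n,\quad u\in\mathbb U,\quad d\in\mathbb D.\tag{2}$$

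The set $\mathbb D$ is compact and contains the origin, and $\bar d=\max_{d\in\mathbb D}\|d\|$. The agent measures its state and broadcasts at integer instants $0=t_0<t_1<\cdots$, where $t_{k+1}-t_k\le\bar H$.

A *closed loop* consists of (2), an initial state, and a causal deterministic strategy for the inputs and triggering instants. Its *scenario tree* has one node for each possible record of observations up to a triggering instant, with the root at time $0$. Received messages belong to the record, so neighbors and delays only add branches. A node $v$ has time $t(v)$, state $x(v)$ and, unless it is the root, parent $v^-$. The number of edges between $v$ and $w$ is $\operatorname{dist}(v,w)$.

**Definition 1.** A *tube* with radii $r_0=0,r_1,\dots,r_N$ is a family of centers $c_T(v)\in\mathbb R^n$, $T\ge t(v)$, with $c_T(v)=0$ for $T\ge t(v)+N$, such that

$$\|c_{t(w)}(v)-x(w)\|\le r_k$$

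whenever $v$ is the $k$th ancestor of $w$ and $0\le k\le N$.

The next lemma is a classical Jung-type estimate, see [9]. Its proof is included for completeness.

**Lemma 1.** Let $\mathcal S$ be a subset of a metric space, and let $\phi:\mathcal S\to\mathbb R^n$ be $\Lambda$-Lipschitz. For each point $v$ of the space there is a $c\in\mathbb R^n$ with $\|c-\phi(w)\|\le\sqrt2\,\Lambda\operatorname{dist}(v,w)$ for all $w\in\mathcal S$.

*Proof.* If $v\in\mathcal S$, take $c=\phi(v)$. Otherwise put $h_w=\operatorname{dist}(v,w)>0$. Closed balls are compact, so $\mathcal S$ may be assumed finite and nonempty.

Let $c$ minimize $\max_w\|c-\phi(w)\|^2/h_w^2$, with value $\tau^2$. By first-order optimality, $c=\sum_w\lambda_w\phi(w)$ is a convex combination of points that attain the maximum. Hence

$$\tau^2\sum_w\lambda_wh_w^2=\frac12\sum_{w,w'}\lambda_w\lambda_{w'}\|\phi(w)-\phi(w')\|^2\le\frac{\Lambda^2}{2}\sum_{w,w'}\lambda_w\lambda_{w'}(h_w+h_{w'})^2\le2\Lambda^2\sum_w\lambda_wh_w^2.\qquad∎$$

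### B. Consistent broadcasts

**Definition 2.** A *broadcast rule* assigns to each node $v$ and each time $T\ge t(v)$ a prediction $b_T(v)\in\mathbb R^n$. It is *$\Delta$-consistent* if

$$b_{t(v)}(v)=x(v),\tag{3a}$$

$$b_T(v)=0\quad\text{for }T\ge t(v)+N,\tag{3b}$$

$$\|b_T(v)-b_T(v^-)\|\le\Delta\quad\text{for }v\text{ other than the root}.\tag{3c}$$

It is a *trajectory rule* if, at every node, its first $N$ entries solve (2) for some inputs in $\mathbb U$ and uncertainties in $\mathbb D$.

By [1, (3), (5), (6)], the algorithm of [1] produces a $\Delta$-consistent trajectory rule as long as it stays feasible. This holds whether its consistency constraint is imposed on every uncertainty sequence or only on the maximizing one.

### C. Problem formulation

For a given closed loop, let $\Delta^*$ be the infimum of the radii of consistent rules. Let $\Delta^*_{\rm tr}$ be the same infimum over trajectory rules. The objective is to bound both quantities sharply.

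Two benchmarks are used. The *tube slope* $\Gamma$ is the infimum of all $\gamma>0$ for which a tube with $r_k=\gamma k$ exists. For the second, note that (3a) and (3b) prescribe $b_T$ on the set $\mathcal S_T$ of nodes with $t(w)=T$ or $t(w)\le T-N$. Call the prescribed value $\phi_T(w)$. The *two-scenario bound* is

$$\Lambda=\sup_T\ \sup_{w\ne w'\in\mathcal S_T}\frac{\|\phi_T(w)-\phi_T(w')\|}{\operatorname{dist}(w,w')}.\tag{4}$$

Theorems 1 and 2 need no regularity. Theorem 3 uses the following two assumptions, the first of which is taken from [1].

**Assumption 1.** On $\mathbb X\times\mathbb U\times\mathbb D$, the map $f$ is $\nu$-Lipschitz in $x$ and $\xi$-Lipschitz in $d$, with $\xi\bar d\le\delta$.

**Assumption 2.** The inputs are $u(t)=\mu_t(x(t))\in\mathbb U$ for fixed laws $\mu_t$, and each map $x\mapsto f(x,\mu_t(x),d)$ is $\nu$-Lipschitz on $\mathbb X$. There is a fixed sequence $\bar x$ such that, for all uncertainties,

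$$x(t)\in\mathbb X,\qquad\|x(t)-\bar x(t)\|\le R,\qquad\|x(t)\|\le\rho\ \text{ for }t\ge N.$$

The value $R=\infty$ is allowed. Under Assumption 1, a fixed input sequence meets the Lipschitz requirement. That is the case estimated in the proof of [1, Lemma 2].

## III. Saturated Broadcasts

### A. Radius test

Given $\Delta>0$ and radii $r_0=0,r_1,\dots,r_L$, define

$$p_0=0,\qquad p_k=\sqrt{(p_{k-1}+\Delta)^2+r_{k-1}^2-r_k^2},\qquad k=1,\dots,L.\tag{5}$$

The radius $\Delta$ *passes* if no radicand is negative, and *fails* otherwise. Passing is monotone in $\Delta$, so the threshold can be found by bisection.

### B. Broadcast algorithm

**Algorithm 1: Saturated broadcast**

*Require:* a closed loop, a tube and a radius $\Delta$.

1. At the root $v$, broadcast $b_T(v)=c_T(v)$.
2. At each later node $v$, measure the state and evaluate the centers.
3. For $T\ge t(v)$, broadcast

$$b_T(v)=b_T(v^-)+\operatorname{sat}_\Delta\big(c_T(v)-b_T(v^-)\big).\tag{6}$$

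4. Follow the given strategy until the next triggering instant, and return to Step 2.

**Remark 1.** Step 3 takes $O(Nn)$ operations and leaves the strategy unchanged. The tube must be valid for the actual closed loop, including any future replanning. The lower bounds below use only the agent's own uncertainty, so they hold whatever its neighbors send.

## IV. Theoretical Analysis

**Lemma 2.** Let $\|c_k-x\|\le r_k$ for $0\le k\le L$. Put $b_L=c_L$ and $b_{k-1}=b_k+\operatorname{sat}_\Delta(c_{k-1}-b_k)$. If $\Delta$ passes (5), then $b_0=x$.

*Proof.* We show by downward induction that

$$\|b_k-x\|^2\le r_k^2+p_k^2.\tag{7}$$

This holds for $k=L$. Assume it for some $k\ge1$, and put $q=p_{k-1}+\Delta$. By (5), the right side of (7) equals $r_{k-1}^2+q^2$.

If $\|c_{k-1}-b_k\|\le\Delta$, then $b_{k-1}=c_{k-1}$ and (7) follows for $k-1$. Otherwise let $\theta=\Delta/\|c_{k-1}-b_k\|\in(0,1)$. Then

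$$\begin{aligned}\|b_{k-1}-x\|^2&=(1-\theta)\|b_k-x\|^2+\theta\|c_{k-1}-x\|^2-\theta(1-\theta)\|c_{k-1}-b_k\|^2\\&\le r_{k-1}^2+q^2+\Delta^2-\theta q^2-\Delta^2/\theta\\&\le r_{k-1}^2+(q-\Delta)^2,\end{aligned}$$

because $\theta q^2+\Delta^2/\theta\ge2q\Delta$. This is (7) for $k-1$. At $k=0$ the right side of (7) vanishes. ∎

**Lemma 3.** Let $r_k=\gamma k$ with $\gamma>0$.

1. For every $\alpha>0$, the radius $\Delta=\alpha+\gamma^2/\alpha$ passes for all $L$, and $p_k\ge\alpha k$.
2. Every $\Delta<2\gamma$ fails for some $L$.

*Proof.* If $p_{k-1}\ge\alpha(k-1)$, the $k$th radicand is at least

$$(\alpha k+\gamma^2/\alpha)^2-(2k-1)\gamma^2\ge\alpha^2k^2.$$

This proves 1). For 2), suppose that $\Delta$ passes for all $L$. Squaring and summing (5) gives

$$p_k^2+\gamma^2k^2=k\Delta^2+2\Delta\sum_{j<k}p_j.$$

Since $p_k\le k\Delta$, the number $a=\limsup p_k/k$ is finite. Division by $k^2$ yields $a^2+\gamma^2\le\Delta a$. Hence $a>0$ and $\Delta\ge a+\gamma^2/a\ge2\gamma$. ∎

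The matching examples are built as follows. Let $0=r_0<r_1<\dots<r_L$ with $L\le N$, and put $\sigma_j=(r_j^2-r_{j-1}^2)^{1/2}$. For $m\ge2$, let $\mathbb D\subset\mathbb R^{m-1}$ be a regular simplex whose $m$ vertices are unit vectors with sum zero. Its diameter is $\chi_m=\sqrt{2m/(m-1)}$. Consider the controllable linear agent

$$x_1^+=\sigma_1(u+d),\qquad x_{j+1}^+=\frac{\sigma_{j+1}}{\sigma_j}\,x_j\quad(1\le j<L),\qquad x(0)=0,\tag{8}$$

with blocks $x_j\in\mathbb R^{m-1}$ and no state constraint, triggered at every step.

**Lemma 4.** Under $u\equiv0$, agent (8) has a tube with radii $r_{\min\{k,L\}}$. If it has a $\Delta$-consistent rule under any causal controller, then $\Delta$ passes for $r_1,\dots,r_L$.

*Proof.* The solution is $x_j(t)=\sigma_j\big(u(t-j)+d(t-j)\big)$, with signals equal to zero at negative times. For $u\equiv0$, take as centers the predictions with zero future uncertainty. They vanish $L$ or more steps ahead. Their squared error $k$ steps ahead is at most $\sum_{j\le\min\{k,L\}}\sigma_j^2$. This proves the first claim.

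For the second, let $\beta(t)$ be the prediction of $x(L)$ broadcast at time $t$. At time $t=L-k$, both $\beta(t)$ and $u(t)$ are fixed before $d(t)$ acts. The vertices sum to zero, so one of them can be chosen as $d(t)$ with

$$\langle d(t),\ \beta_k(t)-\sigma_ku(t)\rangle\le0.$$

Along the resulting scenario, $\|\beta_k(L-k)-x_k(L)\|\ge\sigma_k$ for $k=1,\dots,L$. Define

$$q_k=\Big(\sum_{j>k}\|\beta_j(L-k)-x_j(L)\|^2\Big)^{1/2}.$$

Condition (3a) gives $q_0=0$. Condition (3c), restricted to the blocks $j\ge k$, gives

$$q_k^2+\sigma_k^2\le\sum_{j\ge k}\|\beta_j(L-k)-x_j(L)\|^2\le(q_{k-1}+\Delta)^2.$$

By induction, the $k$th radicand of (5) is at least $q_k^2$, and $p_k\ge q_k$. ∎

**Theorem 1.** Let $r_0=0$ and $r_1,\dots,r_N\ge0$.

1. If $\Delta$ passes (5), then Algorithm 1 is $\Delta$-consistent for every closed loop having a tube with these radii.
2. Suppose that the radii are strictly increasing and $\Delta$ fails. Then there is a controllable single-input linear agent of order $N$, triggered at every step, which has such a tube under $u\equiv0$ but has no $\Delta$-consistent rule under any controller.

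*Proof.* **Sufficiency.** The update (6) enforces (3c). If $T\ge t(v)+N$, the center $c_T$ vanishes at $v$ and at all its ancestors, which gives (3b).

For (3a), fix a node $w$ and put $T=t(w)$. Start at the $N$th ancestor of $w$, or at the root if there is no such ancestor. At that node $b_T=c_T$. Lemma 2, applied along the path to $w$, gives $b_T(w)=x(w)$.

**Necessity.** Apply Lemma 4 with $m=2$ and $L=N$. ∎

**Remark 2.** If (3a) is relaxed to $\|b_{t(v)}(v)-x(v)\|\le\varepsilon$, both proofs hold with $p_0=\varepsilon$. The test therefore also gives the exact worst-case trade-off between accuracy and consistency.

**Theorem 2.** Every closed loop satisfies

$$\max\{\Lambda,\Gamma\}\le\Delta^*\le2\Gamma\le2\sqrt2\,\Lambda.\tag{9}$$

Over all dimensions and horizons, neither $\Delta^*\le2\Gamma$ nor $\Delta^*\le2\sqrt2\Lambda$ holds with a smaller constant, even for linear agents triggered at every step.

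*Proof.* **Bounds.** Take a $\Delta$-consistent rule. Summing (3c) along the path between two nodes of $\mathcal S_T$ gives $\Lambda\le\Delta$. The rule is itself a tube with radii $k\Delta$, so $\Gamma\le\Delta$.

Lemma 3 with $\alpha=\gamma$ and Theorem 1 give $\Delta^*\le2\Gamma$. If $\Lambda$ is finite, Lemma 1 applied to each $\phi_T$ provides centers $c_T(v)$. They vanish for $T\ge t(v)+N$ and form a tube with radii $\sqrt2\Lambda k$. Thus $\Gamma\le\sqrt2\Lambda$.

**Sharpness.** Fix $\Delta<2$. By Lemma 3, it fails for $r_k=k$ at some length $L$. Take (8) with these radii, $u\equiv0$ and $N=2L$. Lemma 4 gives $\Gamma\le1$ and $\Delta^*\ge\Delta$.

Two nodes at the same time and at distance $2k$ have states that differ only in the first $k$ blocks. These states are at most $\chi_mk$ apart. Also $\|x\|\le L$, and a node at time $T$ is at least $2L$ edges from any node at time at most $T-N$. Hence $\Lambda\le\chi_m/2$. Let $\Delta\uparrow2$ and $m\to\infty$, so that $\chi_m\to\sqrt2$. ∎

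**Corollary 1.** Let $Y$ be a metric space whose finite subsets embed isometrically in finite weighted trees. Every $\Lambda$-Lipschitz map $\phi$ from a subset $\mathcal S\subseteq Y$ into a Hilbert space has a $2\sqrt2\Lambda$-Lipschitz extension to $Y$. No smaller constant works for all finite trees and all Euclidean targets.

*Proof.* Assume that $\Lambda>0$ and fix $y_0\in\mathcal S$. Suppose first that $Y$ is a finite tree with unit edges, so that the target may be taken finite-dimensional. Choose a root, take centers from Lemma 1, and run (6) with $\Delta=2\sqrt2\Lambda$, starting from the center at the root. The resulting map is $\Delta$-Lipschitz. By Lemmas 2 and 3, it equals $\phi$ on $\mathcal S$.

In general, take a finite set $A\subseteq Y$ containing $y_0$, and take $\varepsilon\in(0,1]$. Embed $A$ in a finite tree, lengthen its edges by factors at most $1+\varepsilon$ to rational values, and subdivide them into edges of equal length. The first case gives a $2\sqrt2(1+\varepsilon)\Lambda$-Lipschitz map on $A$ that agrees with $\phi$ on $A\cap\mathcal S$.

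Now form the product, over $y\in Y$, of the closed balls with center $\phi(y_0)$ and radius $4\sqrt2\Lambda\operatorname{dist}(y,y_0)$. It is compact in the product of the weak topologies. The conditions for the pairs $(A,\varepsilon)$ define closed subsets with the finite intersection property. A common point is the required extension.

For sharpness, label the edges of the complete $m$-ary tree of depth $L$ by the vertices of $\mathbb D$. Send each leaf to its state $x(L)$ in the example of Theorem 2. This map is $(\chi_m/2)$-Lipschitz. The proof of Lemma 4 uses only these scenarios and the target time $L$, so the Lipschitz constant of any extension passes (5). Lemma 3 and $m\to\infty$ complete the proof. ∎

We now return to (1). Let $\nu>1$, $N\ge2$ and $0<2\delta\le\rho\le R$, with $\rho$ finite. Define

$$g_s=\delta\,\frac{\nu^s-1}{\nu-1},\qquad M=\max\{\rho,\min\{R,g_{N-1}\}\},\qquad N_{\rm e}=\min\big(\{N\}\cup\{s:g_s\ge R\}\big).$$

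Thus $N_{\rm e}$ is the horizon, cut off where the prediction error bound reaches $R$. Let $W$ and $W_{\rm tr}$ be the suprema of $\Delta^*$ and $\Delta^*_{\rm tr}$ over closed loops satisfying Assumptions 1 and 2. All dimensions and all triggering rules with intervals at most $\bar H$ are allowed.

**Theorem 3.** Let $\ell=\lceil\ln4/\ln\nu\rceil$. Then

$$\frac{M}{2\ell}\le W_{\rm tr}\le2M.\tag{10}$$

For every integer $K\ge1$ with $K\bar H<N_{\rm e}$,

$$\frac{M}{\lceil N_{\rm e}/\bar H\rceil}\le W\le\frac MK\Big(1+\nu^{-2(N_{\rm e}-1-K\bar H)}\Big).\tag{11}$$

In particular, $W=(1+o(1))\,\bar HM/N_{\rm e}$ as $N_{\rm e}\to\infty$ with $\nu$ and $\bar H$ fixed.

The lower bounds come from smooth agents on fixed triggering schedules and hold for every choice of their inputs. These agents can be steered in $N$ steps to a robustly invariant ellipsoid contained in the ball of radius $\rho$.

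*Proof.* **Upper bounds.** The *nominal prediction* from a node continues the closed loop with $d=0$. It is a possible trajectory, so it stays in $\mathbb X$. By Assumptions 1 and 2, its error $s$ steps ahead is at most $g_s$.

For each $T$ there is a fixed point $\bar c_T$ within $M$ of every possible $x(T)$. For $T\ge N$, take $\bar c_T=0$. For $T<N$, take $\bar x(T)$ if $R\le g_T$, and the nominal prediction from the root otherwise.

If the zero-padded nominal prediction is broadcast, every value of $b_T$ lies within $M$ of $\bar c_T$. Hence $W_{\rm tr}\le2M$.

For (11), let $c_T(v)$ be the nominal prediction if $T-t(v)\le K\bar H$, and let it be $\bar c_T$ otherwise. Put $\gamma=g_{K\bar H}/K$. Since $g_s/s$ is increasing and $g_{K\bar H}\le g_{N_{\rm e}-1}\le M$, these centers form a tube with

$$r_k=\gamma k\quad(k\le K),\qquad r_k=M\quad(k>K).$$

Take $\alpha=M/K$ and $\Delta=\alpha+\gamma^2/\alpha$. Lemma 3 gives $p_K\ge M$, so the remaining radicands are nonnegative too. Theorem 1 yields

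$$W\le\frac MK\big(1+g_{K\bar H}^2/M^2\big).$$

The inequality $g_{s+j}\ge\nu^jg_s$ now gives the upper bound in (11).

**An expanding agent.** Put $s=\min\{N_{\rm e},N-1\}$ and $\eta=\min\{1,R/g_s\}$, so that $\eta g_s=\min\{R,g_{N-1}\}$. With $y,z,d\in\mathbb R^s$ and $\|d\|\le\delta$, consider

$$y^+=\nu\sin\Big(\frac{\pi z_s}{2Z}\Big)Sy+e_1u+\eta d,\qquad z^+=Sz.\tag{12}$$

Let $y(0)=0$, $z(0)=(Z,\dots,Z)$ and $\mathbb X=\{\|y\|\le2g_s\}$.

By the Cauchy–Schwarz inequality, the state Jacobian on $\mathbb X$ maps $(y',z')$ to a vector of squared norm at most

$$\nu^2\|y'\|^2+\big(1+\nu^2\pi^2g_s^2/Z^2\big)\|z'\|^2.$$

Since $\mathbb X$ is convex and $\nu>1$, Assumption 1 holds for large $Z$.

The sine equals $1$ for $t<s$, and $z(t)=0$ for $t\ge s$. Under $u\equiv0$, it follows that $\|y(t)\|\le\eta g_s$ for all $t$ and $\|x(t)\|\le\delta$ for $t>s$. So Assumption 2 holds with $\bar x=(0,z)$.

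For the terminal set, let $F=\|y\|^2+\sum_j2^{s-j}z_j^2$ and $\Omega=\{F\le4\delta^2\}$. This set contains $x(N)$ and lies in $\mathbb X$ and in the ball of radius $\rho$. If $Z\ge5\nu\pi\delta$ and $u=0$, then on $\Omega$ we have $F^+\le(7\delta/5)^2+2\delta^2<4\delta^2$. Thus $\Omega$ is robustly invariant.

**Lower bounds.** Under any inputs,

$$y_s(s)=\nu^{s-1}u(0)+\eta\sum_{t=0}^{s-1}\nu^{s-1-t}d_{t+1}(t).\tag{13}$$

Use a schedule that reaches time $s$ in $\lceil s/\bar H\rceil$ intervals. The two scenarios $d(t)=\pm\delta e_{t+1}$ give values of (13) that differ by $2\eta g_s$. By (4) and (9),

$$\Delta^*\ge\eta g_s/\lceil N_{\rm e}/\bar H\rceil.$$

For trajectory rules, trigger at every step and follow the same two scenarios until time $k=\min\{\ell,s\}$. Then $g_{s-k}\le g_s/4$. By (13), any two model continuations have values of $y_s(s)$ that differ by at least

$$2\eta(g_s-2g_{s-k})\ge\eta g_s.$$

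The two nodes are $2k$ edges apart, so $\Delta^*_{\rm tr}\ge\eta g_s/(2\ell)$.

This proves both lower bounds when $M=\eta g_s$. Otherwise $M=\rho$ and $N_{\rm e}=N$. In that case take the scalar agent $x^+=x$ with $x(0)=\rho$ and $\Omega=[-\rho,\rho]$. Its prediction $b_N$ starts at $0$ and must end at $\rho$. A schedule that reaches $N$ in $\lceil N/\bar H\rceil$ intervals gives the lower bound in (11). With triggering at every step, a trajectory rule must make the whole change at time $1$, which gives (10).

Finally, the choice $K=\lfloor(N_{\rm e}-1-\sqrt{N_{\rm e}})/\bar H\rfloor$ in (11) gives the asymptotic formula. ∎

**Remark 3.** For $R=\infty$ and fixed $\nu$, the quantity $M$ has the order (1). That order therefore cannot be improved while model trajectories are broadcast. General broadcasts gain a factor of order $N/\bar H$, and no more.

For finite $R$ and any horizon with $g_{N-1}\ge R$, Theorem 3 gives

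$$W=(1+o(1))\,\frac{\bar HR\ln\nu}{\ln(R/\delta)}\quad\text{as }R/\delta\to\infty,\qquad W_{\rm tr}\ge\frac R{2\ell}.$$

In this regime the best worst-case radius decreases only logarithmically with the uncertainty. For trajectory rules it stays bounded away from zero.

The last result shows that Assumption 1 and initial feasibility are not enough.

**Theorem 4.** For every $\Delta>0$ there is a linear agent of order six with polyhedral constraints, $N=3$, $\bar H=1$, $\nu=\xi=\bar d=1$ and a terminal set of Euclidean radius $3$, with the following properties. It satisfies the Lipschitz and terminal assumptions of [1], and its initial min-max problem is feasible. However, no strategy that respects the state constraint has a $\Delta$-consistent rule.

*Proof.* Fix $0<\varepsilon<1/(2\Delta)$. With $y,z\in\mathbb R^3$, let

$$y_1^+=d,\qquad y_2^+=y_1+\varepsilon u,\qquad y_3^+=u,\qquad z^+=Sz.$$

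Impose $|d|\le1$, $|u|\le1/\varepsilon$ and $|y_2|+|z_3|\le5$, and start from $y=0$, $z=5e_1$. The state matrix has norm one.

Take the terminal controller $u=0$, the terminal cost

$$F=4y_1^2+y_2^2+y_3^2+16z_1^2+4z_2^2+z_3^2,$$

and $\Omega=\{F\le9\}\subset\mathbb X$. Then $F^+\le F/4+4d^2$. Hence $\Omega$ is robustly invariant and $F^+-F\le-\frac34\|x\|^2+4d^2$. This is the terminal condition of [1] for stage weights with $Q_i+\sum_jQ_{ij}\preceq\frac34I$.

The policy $u(0)=u(2)=0$, $u(1)=-y_1(1)/\varepsilon$ respects the constraints and gives $F(x(3))\le5$. The initial problem in [1] has no consistency constraint, so it is feasible.

Since $z_3(2)=5$, every admissible strategy has $y_2(2)=0$. This forces $y_3(2)=u(1)=-d(0)/\varepsilon$. The choices $d(0)=\pm1$ lead to nodes four edges apart whose states differ by at least $2/\varepsilon$. Thus $\Delta^*\ge1/(2\varepsilon)>\Delta$. ∎

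**Remark 4.** For this agent, the threshold in [1, Lemma 2] is at most $6$ for every $\varepsilon$. The feasibility part of [1, Theorem 1] therefore needs an additional hypothesis. The proof of that lemma compares trajectories driven by the same inputs, whereas the candidate solution in the theorem is a feedback policy.

## V. Numerical Example

The values below are evaluations of the formulas above.

First take (8) with $m=2$, $N=L=3$, radii $(1,2,3)$ and $u\equiv0$. The two-scenario bound is $1$, and broadcasting the nominal prediction requires $\sqrt5\approx2.24$. Table I shows that the smallest radius lies between $1.24$ and $1.25$. By Lemma 4, no feedback controller lowers it.

**Table I. The test (5) for radii $(1,2,3)$.**

| $\Delta$ | $p_1$ | $p_2$ | Third radicand | Outcome |
|---|---|---|---|---|
| 1.24 | 0.733 | 0.945 | −0.22 | fails |
| 1.25 | 0.750 | 1.000 | 0.06 | passes |

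Next take $\nu=2$, $\bar H=1$, $R=1$, $\delta=1/(2^{20}-1)$, $\rho=2\delta$ and $N\ge21$. Then $M=1$ and $N_{\rm e}=20$. The threshold of [1] exceeds $3$ at $N=21$ and doubles with each further step. Theorem 3 with $K=17$ gives, for all these horizons,

$$0.05\le W\le0.0625,\qquad 0.25\le W_{\rm tr}\le2.$$

## VI. Conclusion

For given increasing tube radii, the worst-case consistency radius was characterized by a scalar recursion and attained by a saturated update. For an individual closed loop, pairs of scenarios determine the smallest radius within the optimal factor $2\sqrt2$. For Lipschitz closed loops, the order in [1] is the best possible with model trajectories, and general broadcasts gain the number of broadcasts in the effective horizon.

The upper bounds concern the broadcasts of a given closed loop and do not constitute a new stability theorem. The examples approaching $2\sqrt2$ have growing dimension. Extending each coordinate by McShane's theorem [10], which extends real-valued Lipschitz functions without loss, gives $\Delta^*\le\sqrt n\,\Lambda$. The best factor in a fixed dimension $n\ge2$ is not determined here.
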